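\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\lcp}{\mathrm{LCP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\solve}{\textsc{Solve}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lem}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}

\title{The P-Matrix Linear Complementarity Problem in Quasi-Polynomial
  Time for Fixed Half-Bandwidth, and in Polynomial Time for Rank-One
  Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We solve the linear complementarity problem in deterministic
  quasi-polynomial time for all P-matrices with a fixed, or even
  polylogarithmic, number of nonzero diagonals above the main
  diagonal. The entries below the main diagonal are unrestricted. We
  also give a polynomial-time algorithm for P-matrices whose diagonal
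  blocks have logarithmic size and whose upper right cuts between
  blocks have rank at most one. An example shows that exponentially
  many partial bases can occur in both classes.
\end{abstract}

\section{Introduction}
The \emph{linear complementarity problem} $\lcp(M,q)$, with data
$M\in\R^{n\times n}$ and $q\in\R^n$, asks for $z\in\R^n$ such that
\[
z\geq 0,\quad w:=q+Mz\geq 0,\quad w^Tz=0 .
\]
Throughout, $M$ is a \emph{P-matrix}: each of its principal minors is
positive. Exactly one solution then exists, whatever $q$ is~\cite{STW}.
Computing it in polynomial time is a long-standing open
problem~\cite{Meg}.

We say that $M=(m_{ij})$ has \emph{right half-bandwidth} $t\geq 1$ if
$m_{ij}=0$ whenever $j-i>t$. G\"artner and Sprecher~\cite{GS} found a
polynomial-time algorithm for $t=1$, the lower Hessenberg case. They
observed that their list of candidate bases becomes exponential for
$t\geq 2$, and asked whether fixed (half-)bandwidth can be handled by
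other means. We know of no published bound better than exponential for
$t\geq 2$. The interior point methods of~\cite{KMNY,MVV,ENV} depend
polynomially on the \emph{handicap} of $M$, which can be exponential in
the input size already for $n=3$, even after
rescaling~\cite[Proposition~1.6]{ENV}. Recent work on banded
matrices~\cite{PGS} concerns the existence of solutions.

This note has two results. Let $L$ measure the input size, as in
Section~\ref{sec:bases}.
\begin{itemize}
\item For every $t$, the problem with right half-bandwidth $t$ can be
  solved in time $L^{O(t\log n)}$ (Theorem~\ref{thm:band}). The same
  bound holds for treewidth $t$.
\item Suppose that $M$ has diagonal blocks of size at most $b$, and
  that at each boundary between blocks, the whole submatrix above and
  to the right has rank at most one. Then time $2^bL^{O(1)}$ suffices
  (Theorem~\ref{thm:main}). Hessenberg matrices are a special case
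  with $b=1$.
\end{itemize}
We do not settle the question of~\cite{GS} in full: a polynomial bound
for every fixed $t$ is not proved here. Also, unlike the algorithm
of~\cite{GS}, ours perform a number of arithmetic operations that
depends on the size of the entries.

The first result applies nested binary search, a known method for
fixed points in low dimension~\cite{SS,FGMS}, along a hierarchy of
separators. Separators have been used before to get quasi-polynomial
bounds for stochastic games of bounded treewidth~\cite{CMSS}. The
second result removes the nesting altogether. It uses multiplicative
weights in the manner of Clarkson~\cite{Clarkson}. Weights on guesses
about single coordinates of the solution also drive OpenAI's recent
algorithm for $\ell_\infty$-contractions; see~\cite{Fearnley}. What is
new here is an update that moves weight between two consecutive cuts,
and a way to produce exact solutions of subproblems without recursion.

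\section{Optimal bases}\label{sec:bases}
We assume that $M$ and $q$ are integral, and we fix an integer
$L\geq n$ such that
\[\Delta:=2^L\]
bounds the absolute values of all subdeterminants of $(M\mid q)$. By
Hadamard's inequality, we can compute such an $L$ that is polynomial in
the input size. Note that $n\leq\Delta$.

For $K,J\subseteq[n]:=\{1,\ldots,n\}$, the submatrix with rows in $K$
and columns in $J$ is $M_{KJ}$. The empty matrix has determinant $1$.
For $r\in\R^K$, we abbreviate $\lcp(M_{KK},r)$ to $(K,r)$. This problem
has a unique solution, since $M_{KK}$ is a P-matrix.

A \emph{basis} of $(K,r)$ is a set $B\subseteq K$. It determines
\[
z_B=-M_{BB}^{-1}r_B,\quad z_{K\setminus B}=0,\quad w=r+M_{KK}z .
\]
Its \emph{basic variables} are the $z_j$ with $j\in B$ and the $w_j$
with $j\in K\setminus B$. If all of them are nonnegative, $B$ is
\emph{optimal}, and $z$ solves $(K,r)$. The support of the solution is
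always an optimal basis. We allow degeneracy, so there may be others.
Multiplying $r$ by a positive number does not affect optimality.

\begin{lem}\label{lem:cramer}
  Every basic variable has the form $\ell(r)/\det M_{BB}$, where $\ell$
  is a linear function with integer coefficients of absolute value at
  most $\Delta$. If $r$ is the restriction to $K$ of a column of
  $(M\mid q)$, then $|\ell(r)|\leq\Delta$.
\end{lem}
\begin{proof}
  For $z_j$, Cramer's rule shows that $-\ell(r)$ is the determinant of
  $M_{BB}$ with column $j$ replaced by $r_B$. For $w_j$, the Schur
  complement formula gives
  \[
  \ell(r)=\det\begin{pmatrix}M_{BB}&r_B\\ M_{jB}&r_j\end{pmatrix}.
  \]
  The coefficients of $\ell$ are therefore zero or, up to sign,
  subdeterminants of $M$. For a column $r$, the value $\ell(r)$ is zero
  or, up to sign, a subdeterminant of $(M\mid q)$.
\end{proof}

\begin{lem}\label{lem:param}
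  Let $r,a\in\R^K$. Each basis is optimal for $(K,r+sa)$ on a closed,
  possibly empty, interval of values $s\in\R$. The solution is a
  continuous, piecewise affine function of $s$.
\end{lem}
\begin{proof}
  The basic variables are affine in $s$. The finitely many intervals
  cover $\R$, and by uniqueness, the corresponding affine functions
  agree where intervals overlap.
\end{proof}

\section{Subproblems}
There are two ways of shrinking a problem $(K,r)$. The first one is to
treat a single variable as a parameter. For $i\in K$ and
$K':=K\setminus\{i\}$, let $y(\lambda)$ be the solution of
$(K',r_{K'}+\lambda M_{K'i})$, and set
\[
\omega(\lambda):=r_i+m_{ii}\lambda+M_{iK'}\,y(\lambda).
\]

\begin{lem}\label{lem:mono}
  The function $\omega$ is strictly increasing. The solution $z$ of
  $(K,r)$ satisfies $z_{K'}=y(z_i)$. If $\omega(0)\geq 0$, then
  $z_i=0$. Otherwise, $z_i$ is the zero of $\omega$.
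\end{lem}
\begin{proof}
  By Lemma~\ref{lem:param}, $\omega$ is continuous and piecewise affine.
  Where $B\subseteq K'$ is optimal, its slope is
  \[
  m_{ii}-M_{iB}M_{BB}^{-1}M_{Bi}
  =\frac{\det M_{B\cup\{i\},B\cup\{i\}}}{\det M_{BB}}>0 .
  \]
  The conditions on $z$ in the rows $K'$ say that $z_{K'}=y(z_i)$.
  Those in row $i$ say that $z_i$ and $\omega(z_i)$ are nonnegative
  with product zero.
\end{proof}

The second way is to split off a block triangular part. Consider the
digraph on $[n]$ with an arc $(i,j)$ whenever $m_{ij}\neq 0$. We call
$K\neq\emptyset$ \emph{strong} if it induces a strongly connected
subgraph. The strong components $K_1,\ldots,K_p$ of any set $K$ can be
numbered in such a way that
\begin{equation}\label{eq:tri}
M_{K_cK_d}=0\quad\text{for } c<d,
\end{equation}
and they can then be solved one after another.

\begin{definition}
  A \emph{selection rule} is a polynomial-time procedure that picks an
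  element $\pi(K)$ from every strong set $K$. Put $h(\emptyset)=0$, and
  $h(K)=1+h(K\setminus\{\pi(K)\})$ for strong $K$. For all other sets,
  let $h(K)$ be the maximum of $h$ over the strong components of $K$.
  The \emph{depth} of the rule is $h([n])$.
\end{definition}
The minimum over all choices of the elements $\pi(K)$ is Eggan's cycle
rank~\cite{Eggan} of the digraph.

\section{The case of fixed half-bandwidth}\label{sec:band}
\begin{lem}\label{lem:depth}
  If $M$ has right half-bandwidth $t$, there is a selection rule of
  depth at most $t(1+\log_2 n)$.
\end{lem}
\begin{proof}
  Put index $i$ into group $\lceil i/t\rceil$. An arc increases the
  group number by at most one, so the groups met by a strong set $K$
  form an interval of positive integers. Exactly one number in such an
  interval has the largest $2$-adic valuation. Let $\pi(K)$ be the
  smallest element of $K$ in that group.

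  Along a decreasing chain of strong sets, the valuation of the
  selected group never increases, and as long as it stays the same, so
  does the group. Each of the at most $1+\log_2 n$ valuations thus
  accounts for at most $t$ selected elements.
\end{proof}

Given a selection rule and $r\in\Z^K$, the following procedure
$\solve(K,r)$ returns an optimal basis of $(K,r)$. For $K=\emptyset$, it
returns $\emptyset$.

\medskip\noindent\textbf{Split step.} If $K$ is not strong, we process
its components in the order~(\ref{eq:tri}). When we reach $K_c$, let $B$
be the union of the bases found so far, and let $z_B=-M_{BB}^{-1}r_B$.
We call $\solve$ for $K_c$ and the vector
\[\det M_{BB}\cdot(r_{K_c}+M_{K_cB}z_B),\]
which is integral by Lemma~\ref{lem:cramer}. At the end, we return the
union of all bases found.

\medskip\noindent\textbf{Search step.} If $K$ is strong, let $i=\pi(K)$.
For a multiple $\lambda$ of $\Delta^{-3}$, a \emph{trial} at $\lambda$
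is the call
\[\solve\bigl(K',\Delta^3(r_{K'}+\lambda M_{K'i})\bigr).\]
It yields a basis $B_\lambda$, and with it $y(\lambda)$ and
$\omega(\lambda)$. If $\omega(0)\geq 0$, we return $B_0$. Otherwise, we
use binary search to find the largest multiple $\lambda$ of
$\Delta^{-3}$ in $[0,\Delta\|r\|_1]$ with $\omega(\lambda)\leq 0$, and
we return $B_\lambda\cup\{i\}$.

\begin{thm}\label{thm:depth}
  With a selection rule of depth $h$, the call $\solve([n],q)$ finds an
  optimal basis of $\lcp(M,q)$ in time $(17hL)^hL^{O(1)}$ and
  polynomial space.
\end{thm}
\begin{proof}
  The split step is correct by (\ref{eq:tri}), and the case
  $\omega(0)\geq 0$ of the search step by Lemma~\ref{lem:mono}. In the
  remaining case, the zero $\lambda^*$ of $\omega$ is a coordinate of
  the solution of $(K,r)$. By Lemma~\ref{lem:cramer}, it is at most
  $\Delta\|r\|_1$ and has denominator at most $\Delta$. The search
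  therefore ends with
  \[0\leq\lambda^*-\lambda<\Delta^{-3}.\]
  Consider the interval of parameters for which $B_\lambda$ is optimal.
  A finite endpoint of it is the zero of a nonconstant basic variable,
  so by Lemma~\ref{lem:cramer} it also has denominator at most
  $\Delta$. If such an endpoint differs from $\lambda^*$, it differs by
  at least $\Delta^{-2}$. Hence no endpoint lies in
  $[\lambda,\lambda^*)$, and $B_\lambda$ is still optimal at
  $\lambda^*$. Since $\omega(\lambda^*)=0$, the basis
  $B_\lambda\cup\{i\}$ is optimal for $(K,r)$.

  Next we bound the right-hand sides. Initially,
  $\|q\|_1\leq\Delta^2$. A split step multiplies the $1$-norm by at most
  $n\Delta\leq\Delta^2$, again by Lemma~\ref{lem:cramer}. A search step
  multiplies it by at most $\Delta^3(1+n\Delta^2)\leq\Delta^7$. On a
  branch of the recursion, there are at most $h$ search steps, and each
  split step is followed by one. So $\|r\|_1\leq\Delta^{9h+2}$ in all
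  calls, and a search step makes at most
  \[(9h+6)L+2\leq 17hL=:T\]
  trials. By induction, a call for $K\neq\emptyset$ leads to at most
  $|K|\,T^{h(K)-1}$ search steps: the bound is additive over components,
  and for a strong set with at least two elements, the count is at most
  $1+T(|K|-1)T^{h(K)-2}$. Since $h\leq n\leq L$, all remaining work is
  polynomial per trial, and so is the memory used on one branch.
\end{proof}

Together with Lemma~\ref{lem:depth}, this proves our first result.

\begin{thm}\label{thm:band}
  If $M$ is a P-matrix of right half-bandwidth $t$, then $\lcp(M,q)$
  can be solved in time $L^{O(t\log n)}$.
\end{thm}

Left half-bandwidth is covered by reversing the order of the indices.
More generally, any recursive decomposition of the undirected graph of
$M$ by vertex separators yields a selection rule: pick an element of
$K$ from the earliest separator that meets $K$. For fixed treewidth $t$,
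balanced separators from a tree decomposition~\cite{Bodlaender} give
depth $O(t\log n)$. For planar graphs, the separators of~\cite{LT} give
depth $O(\sqrt n)$, hence time $2^{O(\sqrt n\log L)}$.

\section{The rank-one case}\label{sec:rankone}
We now identify a situation in which the nested searches can be merged
into a single loop. Partition $[n]$ into consecutive intervals
$I_1,\ldots,I_m$, the \emph{blocks}, and put
\[K_k:=I_1\cup\cdots\cup I_k,\qquad \overline K_k:=[n]\setminus K_k.\]

\begin{definition}
  The blocks are \emph{rank-one coupled} if $M_{K_k\overline K_k}$ has
  rank at most one for all $k<m$.
\end{definition}
Nothing is assumed about the entries inside or below the diagonal
blocks, and the part above them may be dense. The finest such partition
is found by computing $n-1$ ranks.

For the next two sections, we fix rank-one coupled blocks of size at
most $b$. For $k<m$, let $a_k\in\Z^{K_k}$ be a nonzero column of
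$M_{K_k\overline K_k}$. If there is none, let $a_k$ be a unit vector
supported in $I_k$. We also put $a_m:=0$. For $s\in\R$, we define
\[
z^k(s):=\text{the solution of }(K_k,\,q_{K_k}+sa_k).
\]
Let $z^*$ solve $\lcp(M,q)$. There are unique numbers $s_k^*$ with
\begin{equation}\label{eq:sstar}
M_{K_k\overline K_k}\,z^*_{\overline K_k}=s_k^*a_k\qquad(k<m),
\end{equation}
and we set $s_m^*:=0$. Then $z^*_{K_k}=z^k(s_k^*)$ for all $k$.

For $2\leq k\leq m$, the restriction of $a_k$ to $K_{k-1}$ is zero or a
column of $M_{K_{k-1}\overline K_{k-1}}$. Hence there are a vector $c_k$
and a number $d_k$ such that
\[
M_{K_{k-1}I_k}=a_{k-1}c_k^T,\qquad (a_k)_{K_{k-1}}=d_ka_{k-1}.
\]
The function
\[
\varphi_k(s):=c_k^T\,z^k(s)_{I_k}+d_ks
\]
tells us which parameter is passed on to the first $k-1$ blocks.

\begin{lem}\label{lem:phi}
  The function $\varphi_k$ is continuous, and
  \[
  z^k(s)_{K_{k-1}}=z^{k-1}(\varphi_k(s)),\qquad
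  \varphi_k(s_k^*)=s_{k-1}^*.
  \]
\end{lem}
\begin{proof}
  Continuity follows from Lemma~\ref{lem:param}. In the rows $K_{k-1}$
  of the problem defining $z^k(s)$, the variables in $I_k$ and the term
  $sa_k$ together contribute $\varphi_k(s)a_{k-1}$. This gives the first
  equation. For $s=s_k^*$, the contribution is the left-hand side
  of~(\ref{eq:sstar}) for the index $k-1$, which gives the second.
\end{proof}

Evaluating $\varphi_k$ is as hard as solving a problem with $k$ blocks,
and $\varphi_k$ need not be monotone. However, a single solution on
$k-1$ blocks reveals a whole level set of $\varphi_k$.

\begin{lem}\label{lem:lift}
  Given $\sigma$ and $z^{k-1}(\sigma)$, each of the following tasks
  takes $2^b$ times polynomial time.
  \begin{itemize}
  \item[(i)] For given $s$, find the sign of $\sigma-\varphi_k(s)$. If
    it is zero, also find $z^k(s)$.
  \item[(ii)] Write $\varphi_k^{-1}(\sigma)$ as a union of at most $2^b$
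    closed intervals.
  \end{itemize}
\end{lem}
\begin{proof}
  Write $I=I_k$, $K=K_{k-1}$, $a=a_{k-1}$ and $c=c_k$. Let
  $y(\sigma,s)$ be the solution of
  \begin{equation}\label{eq:block}
  \bigl(I,\;q_I+M_{IK}\,z^{k-1}(\sigma)+s\,(a_k)_I\bigr),
  \end{equation}
  and let
  \[\rho(\sigma,s):=\sigma-c^Ty(\sigma,s)-d_ks.\]
  For fixed $s$, this is a continuous, piecewise affine function of
  $\sigma$. Consider a piece on which $B\subseteq K$ is optimal for the
  problem defining $z^{k-1}(\sigma)$, and $C\subseteq I$ is optimal
  for~(\ref{eq:block}). The slope there is
  \[
  1-c_C^TM_{CC}^{-1}M_{CB}M_{BB}^{-1}a_B .
  \]
  As $M_{BC}=a_Bc_C^T$, the Schur complement formula and the matrix
  determinant lemma show that this equals
  \[
  \frac{\det M_{B\cup C,B\cup C}}{\det M_{BB}\,\det M_{CC}}>0 .
  \]
  For $\sigma=\varphi_k(s)$, Lemma~\ref{lem:phi} and uniqueness imply
  $z^k(s)=(z^{k-1}(\sigma),y(\sigma,s))$, and therefore
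  $\rho(\sigma,s)=0$. It follows that $\rho(\sigma,s)$ always has the
  sign of $\sigma-\varphi_k(s)$.

  For (i), we solve (\ref{eq:block}) by trying all bases. For (ii), we
  note that each basis of (\ref{eq:block}) is optimal on a closed
  interval of values $s$, on which $\rho(\sigma,s)=0$ is a linear
  equation in $s$.
\end{proof}

\section{Polynomial-time algorithm}\label{sec:poly}
The algorithm keeps one probability distribution for each unknown
$s_k^*$. We first describe their common support.

By Lemma~\ref{lem:cramer} and (\ref{eq:sstar}), each $s_k^*$ lies in
$[-\Delta^3,\Delta^3]$ and has denominator at most $\Delta^2$. Cover this
range by $N:=2\Delta^8+1$ consecutive half-open intervals of length
$\Delta^{-5}$, starting at $-\Delta^3$. Each of them contains at most one
fraction with denominator at most $\Delta^2$. We represent the interval
by this fraction if it exists, and by its left endpoint if not. The set
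$F$ of all $N$ representatives contains every $s_k^*$. Its $j$th smallest
element can be computed from $j$ in polynomial time, since continued
fractions find the closest fraction of bounded denominator to a given
rational number~\cite[Section~5.1]{GLS}.

Let $\mu_1,\ldots,\mu_m$ be probability distributions on $F$, initially
uniform. We regard them as measures on $\R$. A \emph{median} of $\mu_k$
is a point $x\in F$ such that $(-\infty,x)$ and $(x,\infty)$ both have
mass at most $1/2$. Put
\[
\eta:=\frac1{8m},\qquad \theta_k:=\frac12+2k\eta\leq\frac34 .
\]

\begin{definition}
  A \emph{$k$-net} is a set $S$ of one or two numbers, given together
  with the solutions $z^k(s)$, $s\in S$, such that every connected
  component of $\R\setminus S$ has $\mu_k$-mass at most $\theta_k$.
\end{definition}

A $1$-net is easy to obtain: take a median $x$ of $\mu_1$ and compute
$z^1(x)$ by trying all bases. The next lemma says that a net can be
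carried across a block, unless two consecutive distributions visibly
disagree.

\begin{lem}\label{lem:step}
  From a $(k-1)$-net $S$, we can compute either a $k$-net, or two open
  intervals $A,C$ such that
  \begin{equation}\label{eq:conflict}
  \varphi_k(A)\subseteq C,\qquad \mu_k(A)\geq\mu_{k-1}(C)+2\eta .
  \end{equation}
\end{lem}
\begin{proof}
  We compute the closed set $Z:=\varphi_k^{-1}(S)$ by
  Lemma~\ref{lem:lift}(ii). For any $s\in Z$, Lemma~\ref{lem:lift}(i)
  provides $z^k(s)$. Let $x$ be a median of $\mu_k$. If $x\in Z$, then
  $\{x\}$ is a $k$-net.

  Otherwise, let $A$ be the component of $\R\setminus Z$ containing $x$.
  Suppose that $\mu_k(A)\leq\theta_k$. Then $A\neq\R$, and the finite
  endpoints of $A$ belong to $Z$. They form a $k$-net, because the rays
  beyond them have mass at most $1/2$.

  Finally, suppose that $\mu_k(A)>\theta_k$. The set $\varphi_k(A)$ is
  connected and avoids $S$, so it lies in a single component $C$ of
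  $\R\setminus S$. We identify $C$ by comparing $\varphi_k(x)$ with the
  elements of $S$, using Lemma~\ref{lem:lift}(i). Since
  $\mu_{k-1}(C)\leq\theta_{k-1}=\theta_k-2\eta$, we
  obtain~(\ref{eq:conflict}).
\end{proof}

A \emph{round} of the algorithm starts with a $1$-net and applies
Lemma~\ref{lem:step} for $k=2,3,\ldots,m$. If it arrives at an $m$-net,
we are done: $a_m=0$, so $z^m(s)=z^*$ for every $s$. Otherwise, the round
stops at the first $k$ for which the lemma returns intervals $A,C$. We
then perform an \emph{update}:
\begin{itemize}
\item divide $\mu_k$ by $1+\eta$ on $A$;
\item multiply $\mu_{k-1}$ by $1+\eta$ on $C$;
\item rescale both distributions to total mass one.
\end{itemize}
After that, all nets are discarded, and the next round begins.

\begin{thm}\label{thm:main}
  Let $M$ be a P-matrix with $m$ rank-one coupled blocks of size at most
  $b$. The algorithm solves $\lcp(M,q)$ after $O(m^3L)$ rounds, in total
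  time $2^bL^{O(1)}$.
\end{thm}
\begin{proof}
  We follow the potential
  \[\Phi:=\prod_{k=1}^m\mu_k(\{s_k^*\}),\]
  which starts at $N^{-m}$ and never exceeds $1$. Consider an update. If
  $s_k^*\in A$, then $s_{k-1}^*=\varphi_k(s_k^*)\in C$ by
  Lemma~\ref{lem:phi} and (\ref{eq:conflict}). So the first two
  operations together do not decrease $\Phi$. Let $\alpha=\mu_k(A)$ and
  $\beta=\mu_{k-1}(C)$ be the masses before the update. The rescaling
  divides $\Phi$ by
  \begin{align*}
  \Bigl(1-\frac{\eta\alpha}{1+\eta}\Bigr)(1+\eta\beta)
  &\leq\exp\Bigl(\eta\beta-\frac{\eta\alpha}{1+\eta}\Bigr)\\
  &\leq\exp\bigl(\eta(\beta-\alpha+\eta)\bigr)\\
  &\leq\exp(-\eta^2).
  \end{align*}
  Hence there are at most $\eta^{-2}m\ln N=O(m^3L)$ updates.

  It remains to check that a round can be implemented efficiently. After
  $u$ updates, the ordered set $F$ splits into at most $2u+1$ ranges on
  which $\mu_k$ is constant. Up to normalization, the values are powers
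  $(1+\eta)^j$ with $|j|\leq u$. We store the ranges by their first and
  last positions in $F$. Masses of intervals, medians and updates then
  take polynomial time, by binary search over positions.

  We claim that for every point $s$ of a $k$-net, the vector
  $(s,z^k(s))$ has a common denominator and numerators of size
  $\Delta^{O(k)}$. This is clear for $k=1$. For $k\geq 2$, we have
  $\varphi_k(s)=\sigma$ for a point $\sigma$ of the preceding net.
  Either $s\in F$, or $s$ is an endpoint of one of the intervals in
  Lemma~\ref{lem:lift}(ii). In the latter case, $s$ solves a
  nontrivial linear equation
  \[e\,s=f_0+f_1\sigma+f^Tz^{k-1}(\sigma),\]
  where $e,f_0,f_1$ and the entries of $f$ are integers of size
  $\Delta^{O(1)}$. This follows from Lemma~\ref{lem:cramer}, because
  $c_k$ and $d_k$ have a common denominator and numerators of size at
  most $\Delta$. In both cases, $z^k(s)$ consists of $z^{k-1}(\sigma)$
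  and a basic solution of (\ref{eq:block}). Denominator and numerators
  thus grow by a factor of $\Delta^{O(1)}$ per block, proving the claim.
  The nets are rebuilt in each round, so this growth does not carry
  over. A round uses Lemma~\ref{lem:lift} $O(m)$ times, on numbers of
  polynomial length.
\end{proof}

The running time is polynomial for $b=O(\log L)$. In particular, a
P-matrix of any half-bandwidth is tractable as soon as, in every window
of $O(\log L)$ consecutive positions, one cut has rank at most one.

\section{A banded example}\label{sec:example}
The algorithm of~\cite{GS} rests on the fact that, for a Hessenberg
matrix, the optimal basis of a leading subproblem has few possible
extensions and is built from earlier optimal bases. In our two classes,
no short list of partial bases is available.

Let $n=2m$ and $I_k=\{2k-1,2k\}$. Define $M$ by
\[
M_{I_kI_k}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
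M_{I_kI_{k+1}}=\begin{pmatrix}-2&4\\-2&4\end{pmatrix},
\]
with zeros elsewhere. This is a P-matrix of right half-bandwidth $3$,
and its blocks are rank-one coupled. For real $\tau$, let
\[q(\tau):=(0,1,\;\ldots,\;0,1,\;-\tau,1-\tau)^T .\]

\begin{lem}\label{lem:tent}
  For every $J\subseteq[m]$, there is $\tau\in(0,2)$ such that
  \[\{1,3,\ldots,n-1\}\cup\{2k:k\in J\}\]
  is the only optimal basis of $\lcp(M,q(\tau))$.
\end{lem}
\begin{proof}
  Put $u_m:=\tau$ and $u_k:=2z_{2k+1}-4z_{2k+2}$ for $k<m$. The solution
  satisfies
  \[z_{2k-1}=\max(u_k,0),\quad z_{2k}=\max(u_k-1,0).\]
  For $u_k\in(0,2)$, this gives $u_{k-1}=\min(2u_k,4-2u_k)$. The latter
  function maps each of $(0,1)$ and $(1,2)$ onto $(0,2)$. We can
  therefore choose $u_1,u_2,\ldots,u_m$ in this order, with
  $u_k\in(1,2)$ for $k\in J$ and $u_k\in(0,1)$ otherwise. The stated
  basis then has strictly positive basic variables, so no other basis is
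  optimal.
\end{proof}

The subproblems on the first $n-2$ indices do not depend on $\tau$, yet
the optimal basis has $2^{m-1}$ different restrictions to these indices.
Triangularity of $M$ is not the reason. Only finitely many strict
inequalities are involved, so the lemma and the P-property both survive
when all entries below the diagonal are made nonzero and sufficiently
small.

\section{Beyond rank one}
The two algorithms can be combined. Suppose that deleting $j$ given rows
and the corresponding columns leaves a matrix with rank-one coupled
blocks of size at most $b$. Then $j$ nested search steps, with
Theorem~\ref{thm:main} at the bottom, solve the problem in time
$2^bL^{O(j+1)}$. The search step does not need $K$ to be strong.

A matrix of right half-bandwidth $t$ has cuts of rank at most $t$, so it
is tempting to run the algorithm of Section~\ref{sec:poly} with a
parameter in $\R^t$. The monotonicity in Lemma~\ref{lem:lift} and the
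connectedness argument in Lemma~\ref{lem:step} are the obstacles. On a
line, one exact solution separates the parameter space into two parts.
For $t\geq 2$, this takes a hypersurface of exact solutions, and we do
not know how to carry one across many blocks in polynomial time. Whether
the factor $\log n$ in the exponent of Theorem~\ref{thm:band} can be
removed for every fixed $t$ is left open.

\begin{thebibliography}{99}
\small
\bibitem{Bodlaender} H.~L. Bodlaender. A linear-time algorithm for
  finding tree-decompositions of small treewidth. \emph{SIAM J.
  Comput.} 25:1305--1317, 1996.

\bibitem{CMSS} K.~Chatterjee, T.~Meggendorfer, R.~Saona, and
  J.~Svoboda. Faster algorithm for turn-based stochastic games with
  bounded treewidth. In \emph{Proc. SODA}, 2023.

\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and
  integer programming when the dimension is small. \emph{J. ACM}
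  42:488--499, 1995.

\bibitem{Eggan} L.~C. Eggan. Transition graphs and the star-height of
  regular events. \emph{Michigan Math. J.} 10:385--397, 1963.

\bibitem{ENV} M.~E.-Nagy and L.~A. V\'egh. Handicap reduction for
  linear complementarity problems. arXiv:2605.10701, 2026.

\bibitem{Fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm
  contraction problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{FGMS} J.~Fearnley, S.~Gordon, R.~Mehta, and R.~Savani. Unique
  end of potential line. \emph{J. Comput. Syst. Sci.} 114:1--35, 2020.

\bibitem{GS} B.~G\"artner and M.~Sprecher. A polynomial-time algorithm
  for the tridiagonal and Hessenberg P-matrix linear complementarity
  problem. arXiv:1112.0217, 2011.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
  \emph{Geometric Algorithms and Combinatorial Optimization}. Springer,
  1988.

\bibitem{KMNY} M.~Kojima, N.~Megiddo, T.~Noma, and A.~Yoshise. \emph{A
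  Unified Approach to Interior Point Algorithms for Linear
  Complementarity Problems}. LNCS 538, Springer, 1991.

\bibitem{LT} R.~J. Lipton and R.~E. Tarjan. A separator theorem for
  planar graphs. \emph{SIAM J. Appl. Math.} 36:177--189, 1979.

\bibitem{MVV} H.~Ma, L.~A. V\'egh, and A.~Vladu. Newton steps are faster
  for linear complementarity problems. arXiv:2611.07815, 2026.

\bibitem{Meg} N.~Megiddo. A note on the complexity of P-matrix LCP and
  computing an equilibrium. IBM Research Report RJ 6439, 1988.

\bibitem{PGS} S.~Pratihar, M.~S. Gowda, and K.~C. Sivakumar. Linear
  complementarity properties of some classes of banded matrices.
  arXiv:2603.10322, 2026.

\bibitem{STW} H.~Samelson, R.~M. Thrall, and O.~Wesler. A partition
  theorem for Euclidean $n$-space. \emph{Proc. Amer. Math. Soc.}
  9:805--807, 1958.

\bibitem{SS} S.~Shellman and K.~Sikorski. A recursive algorithm for the
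  infinity-norm fixed point problem. \emph{J. Complexity} 19:799--834,
  2003.
\end{thebibliography}

\end{document}
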